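\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\A}[1]{\textbf{A#1}}

\title{Which Weights Can Candidates on an Open List Have? Power Laws, Sharp Envelopes, and Exact Harmonic Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Harmonic weights, proportional to $1/k$ at the $k$-th position of a party list, have been justified as approximate expected vote shares under one prior on one family of distributions. We ask what can be said when neither is chosen. Let the shares be proportional to an arbitrary infinite exchangeable sequence of positive strengths, and let the list be either sorted by shares or drawn in size-biased (Plackett--Luce) order. Suppose that the expected share of each position relative to the leader converges as the length $n$ grows. We prove that the leader's expected share is then $n^{-\beta+o(1)}$ for some $\beta\in[0,1]$. If $\beta>0$, the limit weights are asymptotic to a multiple of $k^{\beta-1}$. If $\beta=0$, they lie below an envelope that is attained. The envelope is exactly $1/k$ under size-biased order and $\zeta(2)^{-1}\sum_{j\ge k}j^{-2}$ under perfect sorting, so no sorted model in this class has harmonic limit weights. For size-biased order we go further. With independent, identically distributed strengths, convergence of the runner-up's relative share alone forces the weights into an explicit one-parameter family. They are harmonic if and only if the effective number of candidates tends to infinity and varies slowly. Finally, an explicit length-dependent mixture of P\'olya urns gives expected shares exactly equal to $(kH_n)^{-1}$, where $H_n$ is the harmonic number, at every position of every list.
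\end{abstract}

\section{Introduction}

\subsection{Motivation}

An index that aggregates over the candidates of an open list has to say how much each list position counts. \citet{SB26} propose to settle this before the election, by giving a position the share of the list vote that it can be expected to attract. They take symmetric Dirichlet shares, sort the list by those shares, and put a truncated scale-invariant prior on the total concentration. At the top of a long list, the result is within a few percent of the harmonic weights.

That argument leaves open whether the harmonic weights are distinguished or are a product of the modeling choices. As its authors point out, the exponent of decay is inherited from the prior, the weight of the leader is set by the truncation point, the Dirichlet family is one of many, and real lists are short and imperfectly sorted. Moreover, the agreement is only approximate, even in the limit.

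We start instead from a premise that they identify behind the harmonic scheme: the relative weight of two positions should not depend on the length of the list. We impose it only asymptotically, and we apply it to every model with positive shares in which candidates are treated symmetrically and the votes of a withdrawn candidate are redistributed proportionally. Besides perfect sorting, we consider the \emph{size-biased order}, in which the list is the ranking of one randomly chosen voter. Strong candidates then tend to come first, but can be outpolled from below.

\subsection{Contribution}

\textbf{First.} In this class, under either order, convergence of the relative weights yields a dichotomy (Theorem~\ref{thm:main}). If the leader's expected share decays as $n^{-\beta+o(1)}$ with $\beta>0$, the weights decay as $k^{\beta-1}$. Otherwise that share is $n^{-o(1)}$, and we find the largest weights that are then possible. Under size-biased order they are exactly $1,1/2,1/3,\dots$. Under perfect sorting they are $1,0.392,0.240,\dots$. Thus the harmonic sequence is singled out as an extremum, with no family or prior specified, and within this class it is incompatible with perfect sorting.

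\textbf{Second.} Under size-biased order, we characterize all models of the class with harmonic limit weights (Theorem~\ref{thm:char}). The effective number of candidates must vary slowly with $n$, and two voters who agree on their first choice must be asymptotically unlikely to agree on the second.

\textbf{Third.} For independent, identically distributed strengths in size-biased order, we find all limit weights and their domains of attraction (Theorem~\ref{thm:types}). Convergence of a single ratio of expected shares suffices, and no assumption is made on the tail. The harmonic weights arise if and only if the effective number of candidates tends to infinity and varies slowly. One explicit distribution gives asymptotically harmonic weights uniformly over the whole list (Proposition~\ref{prop:law}).

\textbf{Fourth.} We return to Dirichlet shares, with a prior that may depend on $n$, and with equal shares and winner-takes-all admitted as boundary cases. Under size-biased order, the weights that can be realized exactly for every length are the completely monotone sequences. The one that corresponds to a scale-invariant prior on the effective number of candidates is the harmonic sequence (Theorem~\ref{thm:exact}). The resulting identity holds on lists of every length and involves no truncation point.

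Section~\ref{secEarlier} discusses earlier work, and Section~\ref{secModel} sets up the model. Sections~\ref{secExch}, \ref{secIid}, and~\ref{secFinite} treat exchangeable strengths, independent strengths, and lists of finite length. Section~\ref{secDisc} states the limitations.

\subsection{Notation}

We write $[n]:=\{1,\dots,n\}$, $H_n:=\sum_{j\le n}1/j$, and $\zeta(2):=\sum_{j\ge1}j^{-2}$. The rising factorial is $(x)_k:=x(x+1)\cdots(x+k-1)$, with $(x)_0:=1$. The harmonic weights are $w^{(n)}_k:=(kH_n)^{-1}$, and $d(\mathbf p,\mathbf q):=\frac12\sum_k|p_k-q_k|$ is the total variation distance.

A positive function $f$ is \emph{regularly varying} with index $\rho$, at zero or at infinity, if $f(ux)/f(x)\to u^\rho$ for every $u>0$. It is \emph{slowly varying} if $\rho=0$. Sequences are treated as step functions. From \citet{BGT87} we use the uniform convergence theorem (\S1.2), Karamata's theorem on integrals and its converse (\S\S1.5--1.6), and Karamata's Tauberian theorem and the monotone density theorem (\S1.7).

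\section{\label{secEarlier}Existing Results on Ordered Shares}

The relevant work falls into four groups.

\emph{Derivations of $1/k$.} The closest result is that of \citet{SB26}, who also survey the weights used in electoral research. Outside that field, harmonic decay is known as Zipf's law. It has been derived from particular priors on frequencies \citep{Hill74,ADW13} and from averaging over a broadly distributed latent variable \citep{SNM14}. These are sufficient conditions, and their conclusions are approximate or asymptotic.

\emph{Size-biased order.} This ranking model is due to \citet{Luce59} and \citet{Plackett75}. \citet{PT15} study it for independent strengths. We use their formulation by exponential clocks and their parametrization by the inverse Laplace transform, as well as the stick-breaking formula of Patil and Taillie, which is their Proposition~3.

\emph{Limits under regular variation.} Normalized independent strengths with a regularly varying tail have known limits. For tail index below one these are Poisson--Dirichlet distributions, whose size-biased order is described by \citet{PPY92}. For tail index between one and two, beta distributions appear in the genealogical limit theorems of \citet{Schweinsberg03} and \citet{HM21}. The values of the limits in Theorem~\ref{thm:types} are implicit in this work. What we add there is that no other limits and no other domains of attraction exist.

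\emph{Converse theorems.} A nondegenerate limit of a self-normalized sum can force regular variation. This goes back to \citet{Breiman65}; see \citet{FJT01} for the expected sum of squared shares and \citet{Pavlenkov26} for recent work. Our hypothesis concerns a ratio of two expectations that may both tend to zero, as they do in the harmonic case.

\begin{remark}
We know of no earlier restriction of the kind given in Theorem~\ref{thm:main} that holds for arbitrary exchangeable strengths. It cannot be read off the independent case. A mixture can have limit weights that none of its components has, and the model that attains the sorted envelope is of this kind.
\end{remark}

\section{\label{secModel}Model}

Let $V_1,\dots,V_n$ be the shares of the list vote obtained by $n$ candidates. Until Section~\ref{secFinite} we assume \A1 together with one of \A2 and \A3:

\begin{enumerate}[leftmargin=*,label=(\textbf{A\arabic*})]
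\item (exchangeable strengths) there is an infinite exchangeable sequence $X_1,X_2,\dots$ with values in $(0,\infty)$ such that, for every $n$, $V_i=X_i/S_n$, where $S_n:=X_1+\dots+X_n$;
\item (perfect sorting) the list is arranged from the largest share to the smallest;
\item (size-biased order) given the shares, the positions are filled from the top, each remaining candidate being chosen with probability proportional to his or her share.
\end{enumerate}

The order in \A3 is the increasing order of $E_i/X_i$, where the $E_i$ are unit exponential variables, independent of one another and of the strengths \citep[Proposition~5]{PT15}. Hence either order, restricted to a fixed set of candidates, is an order of the same kind on that set. We regard independent size-biased orders, given the shares, as the rankings of different voters.

\begin{remark}\label{rem:axioms}
Assumption \A1 amounts to two axioms on models with positive shares: the distribution of the shares is symmetric, and deleting candidate $n$ and renormalizing gives the model for $n-1$ candidates. Indeed, under these axioms the ratios $V_i/V_1$ extend to an infinite sequence. It is exchangeable from the second term on, so it has a limiting empirical distribution. Division by the smallest median of that distribution is unaffected by rescaling and commutes with finite permutations, and so it produces exchangeable strengths.

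In particular, \A1 covers independent strengths drawn from any distribution, with any prior on that distribution that does not depend on $n$.
\end{remark}

\begin{definition}[Profile and limit weights]
Let $W_k$ be the share of the candidate in position $k$ of a list of length $n$. The \emph{profile} $\boldsymbol\pi^{(n)}$ has coordinates $\pi^{(n)}_k:=\E(W_k)$, and we put $\pi^{(n)}_k:=0$ for $k>n$. The model has \emph{limit weights} $(a_k)$ if $\pi^{(n)}_k/\pi^{(n)}_1\to a_k$ as $n\to\infty$ for every $k$.
\end{definition}

\begin{definition}[Effective number]
The \emph{effective number of candidates} is $N_n:=1/\E(\sum_iV_i^2)$ \citep[cf.][]{LT79}.
\end{definition}

Under \A3 we have $N_n=1/\pi^{(n)}_1$. The following identity links lists of consecutive lengths. It adapts the triangle rule for order statistics \citep[ch.~3]{DN03} to normalized shares, and its point is the sign of the correction term.

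\begin{lemma}[Withdrawal identity]\label{lem:withdraw}
Assume \A1 and either \A2 or \A3. Then $\pi^{(n)}_k$ is nonincreasing in $k$, and for $1\le k<n$,
\begin{equation}\label{eq:withdraw}
n\left(\pi^{(n-1)}_k-\pi^{(n)}_k\right)=(k+1)\pi^{(n)}_{k+1}-k\pi^{(n)}_k+\delta^{(n)}_k,
\end{equation}
where $\delta^{(n)}_k\ge0$ and $\sum_{k<n}\delta^{(n)}_k=\pi^{(n)}_1$. Under \A3,
\begin{equation}\label{eq:delta}
\delta^{(n)}_k=\E\left(\frac{W_1W_{k+1}}{1-W_1}\right),
\end{equation}
and $\delta^{(n)}_k$ is nonincreasing in $k$.
\end{lemma}

\begin{proof}
Remove candidate $i$ from the list, and let $U_{ik}$ be the original share of the candidate who then stands in position $k$. By \A1, $\pi^{(n-1)}_k=\E(U_{ik}/(1-V_i))$ for every $i$. We sum over $i$, using $1/(1-V_i)=1+V_i/(1-V_i)$ and $\sum_iU_{ik}=kW_{k+1}+(n-k)W_k$. This gives
\[
n\pi^{(n-1)}_k=k\pi^{(n)}_{k+1}+(n-k)\pi^{(n)}_k+R_k,\qquad R_k:=\E\left(\sum_{i=1}^n\frac{V_iU_{ik}}{1-V_i}\right),
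\]
which is (\ref{eq:withdraw}) with $\delta^{(n)}_k:=R_k-\pi^{(n)}_{k+1}$. Since $\sum_kU_{ik}=1-V_i$, the $R_k$ sum to one, and so the $\delta^{(n)}_k$ sum to $\pi^{(n)}_1$.

Under \A2, the profile is clearly monotone, and $U_{ik}\ge W_{k+1}$ gives $\delta^{(n)}_k\ge0$.

Under \A3, fix the shares. The candidates other than $i$ are in size-biased order, both unconditionally and conditionally on $i$ being the leader, an event of probability $V_i$. Hence $R_k=\E(W_{k+1}/(1-W_1))$, which yields (\ref{eq:delta}).

Finally, fix also the occupants of the first $j-1$ positions, and let $T$ be the total remaining share. Two remaining candidates with shares $v\ge v'$ fill the next two positions in this order with probability $vv'/(T(T-v))$. This is at least the probability $vv'/(T(T-v'))$ of the reverse order. Thus $W_j-W_{j+1}$ has nonnegative conditional expectation, and both monotonicity claims follow.
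\end{proof}

\section{\label{secExch}Arbitrary Exchangeable Strengths}

Under perfect sorting we need a second inequality. It concerns the margins between consecutive positions, averaged over list lengths.

\begin{lemma}[Averaged margins]\label{lem:margins}
Assume \A1 and \A2. Fix $b,z\in(0,1)$, and let
\[
\omega_n:=\frac{z^n\Gamma(n+b)}{n!},\qquad M_k:=\sum_{n\ge k}\omega_n\left(\pi^{(n)}_k-\pi^{(n)}_{k+1}\right).
\]
Then $(k+b)\,k!\,M_k/\Gamma(k+b)$ is nonincreasing in $k$.
\end{lemma}

\begin{proof}
The claim is linear in the distribution of the strengths. By de Finetti's theorem, we may therefore take them to be independent copies of a variable $X$. Throughout, $x$ ranges over the positive numbers with $\Pr(X>x)>0$. For such $x$ and $s\ge0$, put
\[
P(s):=\E(e^{-sX};X>x),\quad Q(s):=\E(e^{-sX};X\le x),\quad C:=1-zQ,\quad r:=\frac{zP}{C}\in(0,1).
\]
The gap between the $k$-th and $(k+1)$-th largest strengths is the length of the set of levels $x$ exceeded by exactly $k$ strengths. Since $1/S_n=\int_0^\infty e^{-sS_n}ds$,
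\[
\pi^{(n)}_k-\pi^{(n)}_{k+1}=\binom nk\iint P^kQ^{n-k}\,ds\,dx.
\]
Summing the negative binomial series, we obtain
\[
\frac{k!\,M_k}{\Gamma(k+b)}=\int I_k\,dx,\qquad I_k:=\int_0^\infty r^kC^{-b}\,ds.
\]
It suffices to prove that $(k+b)I_k\ge(k+1+b)I_{k+1}$ for each $x$.

As functions of $s$, $C$ is nondecreasing, concave, and at least $1-z$, while $P$ is log-convex with $-P'/P\ge x$. Hence
\[
u:=-\frac{r'}{r}=\frac{C'}{C}-\frac{P'}{P}
\]
is nonincreasing and satisfies $u\ge C'/C+x$. In particular, $r$ decays exponentially, and
\[
\left(\frac{C^{-b}}{u}\right)'\ge-bC^{-b}\,\frac{C'}{Cu}\ge-bC^{-b}.
\]
We now integrate by parts. The boundary term at infinity vanishes and the one at zero is nonnegative, so
\[
kI_k-(k+1)I_{k+1}=-\int_0^\infty(r^k-r^{k+1})'\,\frac{C^{-b}}{u}\,ds\ge\int_0^\infty(r^k-r^{k+1})\left(\frac{C^{-b}}{u}\right)'ds\ge-b(I_k-I_{k+1}),
\]
as required.
\end{proof}

\begin{theorem}[Power laws and envelopes]\label{thm:main}
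Assume \A1 and either \A2 or \A3, and suppose that the model has limit weights $(a_k)$. Then $\pi^{(n)}_1=n^{-\beta+o(1)}$ for some $\beta\in[0,1]$. Moreover:
\begin{enumerate}
\item[(i)] if $\beta>0$, then $a_k=ck^{\beta-1}+O(1/k)$ for some $c>0$;
\item[(ii)] if $\beta=0$ and \A3 holds, then $a_k\le1/k$ for every $k$;
\item[(iii)] if $\beta=0$ and \A2 holds, then $a_k\le\zeta(2)^{-1}\sum_{j\ge k}j^{-2}$ for every $k$.
\end{enumerate}
In each of (ii) and (iii), there is a model for which equality holds for all $k$.
\end{theorem}

\begin{proof}
Let $T^{(n)}_K:=\sum_{k\le K}\pi^{(n)}_k$ and $B_K:=\sum_{k\le K}a_k$. Summing (\ref{eq:withdraw}) over $k\le K<n$ gives
\[
(K+1)\pi^{(n)}_{K+1}-\pi^{(n)}_1\le n\left(T^{(n-1)}_K-T^{(n)}_K\right)\le(K+1)\pi^{(n)}_{K+1}.
\]
Divide by $T^{(n)}_K\sim B_K\pi^{(n)}_1$. It follows that all limit points of $n\log(T^{(n-1)}_K/T^{(n)}_K)$ lie in
\begin{equation}\label{eq:interval}
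\left[\frac{(K+1)a_{K+1}-1}{B_K},\ \frac{(K+1)a_{K+1}}{B_K}\right].
\end{equation}
By summation over $n$, so do all limit points of $-\log\pi^{(n)}_1/\log n$, for every $K$. These also lie in $[0,1]$, because $1/n\le\pi^{(n)}_1\le1$.

If $B_K\to\infty$, the lengths of the intervals tend to zero. If $B_K$ is bounded, then $Ka_K\to0$ because $(a_k)$ is monotone, and the right endpoints tend to zero. In either case there is a single limit point $\beta$, and for every $K\ge1$,
\begin{equation}\label{eq:sandwich}
(K+1)a_{K+1}=\beta B_K+\varepsilon_K,\qquad 0\le\varepsilon_K\le1.
\end{equation}

(i) Let $D_K:=\prod_{j=2}^K(1+\beta/j)$, so that $D_K=K^\beta(1+O(1/K))/\Gamma(2+\beta)$. By (\ref{eq:sandwich}),
\[
0\le\frac{B_{K+1}}{D_{K+1}}-\frac{B_K}{D_K}=\frac{\varepsilon_K}{(K+1)D_{K+1}}=O(K^{-1-\beta}).
\]
Hence $B_K=c'D_K+O(1)$ for some $c'\ge1$. Substituting this in (\ref{eq:sandwich}) proves the claim.

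(ii) For $\beta=0$, (\ref{eq:sandwich}) gives $a_k\le1/k$, under either order. Equality under \A3 is attained by the model of Proposition~\ref{prop:law} below, whose proof does not use the present theorem.

(iii) Fix $b\in(0,1)$. Since $\Gamma(n+b)/n!\sim n^{b-1}$ and $\beta=0$, the sum $\sum_n\omega_n\pi^{(n)}_1$ tends to infinity as $z\uparrow1$. Each term stays bounded, so $M_k/\sum_n\omega_n\pi^{(n)}_1\to a_k-a_{k+1}$. Letting $z\uparrow1$ and then $b\downarrow0$ in Lemma~\ref{lem:margins}, we find that $e_k:=k^2(a_k-a_{k+1})$ is nonincreasing.

As $a_k\le1/k\to0$, we have $a_k=\sum_{j\ge k}e_jj^{-2}$. Thus $a_k/\sum_{j\ge k}j^{-2}$ is a weighted average of $e_k,e_{k+1},\dots$, and dropping its largest term cannot increase it. It is therefore at most its value $1/\zeta(2)$ at $k=1$.

To attain the bound, draw $p\in(0,1)$ with density $1/(p\log^2(e/p))$. Given $p$, let the strengths be independent, equal to $1$ with probability $p$ and to $p^2$ otherwise. Let $Y$ be the number of candidates of strength $1$, and put $\theta:=np$. The event $Y=0$ contributes at most $1/n$ to $\pi^{(n)}_k$, so
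\[
(\log n)^2\,\pi^{(n)}_k=\int_0^n\E\left(W_k\mathbf 1_{Y\ge1}\mid p=\theta/n\right)\left(\frac{\log n}{\log(en/\theta)}\right)^2\frac{d\theta}{\theta}+o(1).
\]
For fixed $\theta$, $Y$ is asymptotically Poisson with mean $\theta$, and the other candidates have total strength at most $\theta^2/n$. Hence the conditional expectation tends to $\sum_{j\ge k}e^{-\theta}\theta^j/(j\cdot j!)$.

That expectation is at most $\min(\theta,2/\theta)$, because $W_k\le2/(Y+1)$ when $Y\ge1$. The squared ratio tends to one and is at most $(1+|\log\theta|)^2$. By dominated convergence, $(\log n)^2\pi^{(n)}_k\to\sum_{j\ge k}j^{-2}$. Thus $\beta=0$ and equality holds.
\end{proof}

\begin{remark}\label{rem:sorted}
No model satisfying \A1 and \A2 has harmonic limit weights. Part (i) would force $\beta=0$, and part (iii) then gives $a_2\le1-1/\zeta(2)<0.393$. This does not conflict with \citet{SB26}, whose Dirichlet parameter shrinks as the list grows, so that their model does not satisfy \A1.
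\end{remark}

We next describe all cases of equality in (ii). Under \A3, two voters have the same first choice with probability $\pi^{(n)}_1$. By (\ref{eq:delta}), they have the same first and second choices with probability $\delta^{(n)}_1$. Hence $q_n:=\delta^{(n)}_1/\pi^{(n)}_1$ is the probability that they agree on the second choice given that they agree on the first.

\begin{theorem}[Harmonic limit weights]\label{thm:char}
Assume \A1 and \A3. Then $\pi^{(n)}_k/\pi^{(n)}_1\to1/k$ for every $k$ if and only if $N_n$ is slowly varying and $q_n\to0$.
\end{theorem}

\begin{proof}
Suppose that $N_n$ is slowly varying and $q_n\to0$. By Lemma~\ref{lem:withdraw}, $\delta^{(n)}_k=o(\pi^{(n)}_1)$ for every $k$. We use induction on $k$, the case $k=1$ being trivial. Assume that $k\pi^{(n)}_k\sim\pi^{(n)}_1$, and fix $h>1$. Uniformly in $j\in[n,hn]$ we have $\pi^{(j)}_1\sim\pi^{(n)}_1$. Dividing (\ref{eq:withdraw}) by the list length and summing, we get
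\[
\sum_{n<j\le hn}\frac{(k+1)\pi^{(j)}_{k+1}}{j}=(\log h+o(1))\,\pi^{(n)}_1.
\]
Identity (\ref{eq:withdraw}) also gives $|\pi^{(j)}_{k+1}-\pi^{(j-1)}_{k+1}|\le(k+3)\pi^{(j)}_1/j$. Thus every $\pi^{(j)}_{k+1}$ in the sum is within $(k+3)(\log h+o(1))\pi^{(n)}_1$ of $\pi^{(n)}_{k+1}$, and
\[
\limsup_{n\to\infty}\left|\frac{(k+1)\pi^{(n)}_{k+1}}{\pi^{(n)}_1}-1\right|\le(k+1)(k+3)\log h.
\]
Letting $h\downarrow1$ completes the induction.

Conversely, let $a_k=1/k$. The interval (\ref{eq:interval}) is then $[0,1/H_K]$. For every $h>1$ and every $K$, it follows that $\limsup_n|\log(N_{\lfloor hn\rfloor}/N_n)|\le(\log h)/H_K$. Hence $N_n$ is slowly varying, and (\ref{eq:withdraw}) with $k=1$ yields
\[
\sum_{n/2<j\le n}\frac{\delta^{(j)}_1}{j}=o(\pi^{(n)}_1).
\]
If two rankings of $[n]$ agree on their first two choices and both choices lie in $[j]$, then their restrictions to $[j]$ agree in the same way. By exchangeability, $\delta^{(j)}_1\ge\frac{j(j-1)}{n(n-1)}\delta^{(n)}_1$. Therefore $q_n\to0$.
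\end{proof}

\section{\label{secIid}Independent Strengths}

Throughout this section we assume \A1, \A3, and:
\begin{enumerate}[leftmargin=*,label=(\textbf{A\arabic*}),start=4]
\item (independence) the strengths are independent copies of a variable $X>0$.
\end{enumerate}

\begin{definition}[Tail index]
The variable $X$ has \emph{tail index} $\rho\in[0,2]$ if $x\mapsto\E(\min(X,x)^2)$ is regularly varying at infinity with index $2-\rho$.
\end{definition}

Note that $\E(\min(X,x)^2)=\int_0^{x^2}\Pr(X^2>v)\,dv$. For $\rho<2$, Karamata's theorem and the monotone density theorem therefore show that the condition is equivalent to regular variation of $\Pr(X>x)$ with index $-\rho$. Every distribution with finite variance has tail index $2$.

For $s>0$, let
\[
\Psi(s):=\E(1-e^{-sX}),\qquad G(s):=\Psi(s)-s\Psi'(s).
\]
Differentiation and Fubini's theorem give
\begin{equation}\label{eq:G}
G(s)=\int_0^su\,\E(X^2e^{-uX})\,du=s^2\int_0^\infty e^{-sx}\,x\Pr(X>x)\,dx.
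\end{equation}
Thus $G(s)/s^2$ is nonincreasing. By Karamata's Tauberian theorem, $X$ has tail index $\rho$ if and only if $G$ is regularly varying at zero with index $\rho$.

The function $\Psi$ is a smooth, increasing, strictly concave bijection from $(0,\infty)$ onto $(0,1)$. Let $\lambda$ be its inverse, and for $y\in(0,1)$ put
\[
\lambda_k(y):=\int_0^y\frac{(y-x)^{k-1}}{(k-1)!}\,d\lambda(x),\qquad m(y):=-\frac{\Psi''(\lambda(y))}{\Psi'(\lambda(y))}.
\]
Then $\lambda_1=\lambda$ and $\lambda_{k+1}'=\lambda_k$. The function $m$ is positive, and it is nonincreasing because $\Psi'$ is log-convex.

\begin{lemma}[Laplace representation]\label{lem:laplace}
For every $k\in[n]$,
\begin{equation}\label{eq:laplace}
\pi^{(n)}_k=\frac{n!}{(n-k)!}\int_0^1m(y)\lambda_k(y)(1-y)^{n-k}\,dy.
\end{equation}
\end{lemma}

\begin{proof}
Given the strengths, the clock $E_1/X_1$ has density $X_1e^{-tX_1}$, and candidate $1$ is in position $k$ when exactly $k-1$ other clocks are smaller. Writing $1/S_n=\int_0^\infty e^{-sS_n}ds$ and using independence, we get
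\[
\pi^{(n)}_k=n\binom{n-1}{k-1}\int_0^\infty\!\!\int_0^\infty\bigl(-\Psi''(s+t)\bigr)\bigl(\Psi(s+t)-\Psi(s)\bigr)^{k-1}\bigl(1-\Psi(s+t)\bigr)^{n-k}\,dt\,ds.
\]
It remains to substitute $x:=\Psi(s)$ and $y:=\Psi(s+t)$.
\end{proof}

Let $g:=G\circ\lambda$ and $f:=m\lambda_2$. Then $g(y)=\int_0^ym\lambda$ and $g(y)\le y$. Since $m$ is nonincreasing, $0\le f\le g$ and $(g-f)'=-m'\lambda_2\ge0$. For $n\ge2$, (\ref{eq:laplace}) and an integration by parts give
\begin{equation}\label{eq:two}
\pi^{(n)}_1=n(n-1)\int_0^1g(y)(1-y)^{n-2}dy,\qquad\pi^{(n)}_2=n(n-1)\int_0^1f(y)(1-y)^{n-2}dy.
\end{equation}
The next two lemmas lead from the ratio of these integrals to the tail of $X$. The first follows the usual compactness argument for ratio Tauberian theorems \citep[cf.][\S2.10]{BGT87}. The regularity that this argument needs turns out to hold for every distribution.

\begin{lemma}[Ratio of the integrands]\label{lem:tauber}
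If $\pi^{(n)}_2/\pi^{(n)}_1\to c$, then $f(y)/g(y)\to c$ as $y\to0$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:holder}
1-\frac{g(x)}{g(y)}\le\sqrt{8\left(1-\frac xy\right)}\qquad\text{whenever }y/2\le x\le y<1.
\end{equation}
Put $s:=\lambda(x)$ and $t:=\lambda(y)$. We use (\ref{eq:G}), the Cauchy--Schwarz inequality, and the bound $\int_0^av^2e^{-v}dv\le2\int_0^ave^{-v}dv$ to obtain
\[
(g(y)-g(x))^2\le\int_s^t\E(Xe^{-uX})\,du\int_0^tu^2\,\E(X^3e^{-uX})\,du\le2(y-x)g(y).
\]
This proves (\ref{eq:holder}) if $g(y)\ge y/4$.

Otherwise, $G(u)<y/4\le\Psi(u)/2$ for $u\in[s,t]$, so that $u\Psi'(u)/\Psi(u)\ge1/2$ there. Hence $y/x\ge(t/s)^{1/2}$, and
\[
\frac{g(x)}{g(y)}\ge\left(\frac st\right)^2\ge\left(\frac xy\right)^4\ge1-4\left(1-\frac xy\right).
\]
As $1-x/y\le1/2$, this again implies (\ref{eq:holder}).

In particular, $g(31y/32)\ge g(y)/2$. So there is a constant $\gamma$ such that $g(uy)\le2u^\gamma g(y)$ whenever $1\le u<1/y$.

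Now take any sequence $y_j\to0$ along which $f/g$ tends to some $c'$. By Helly's theorem, along a subsequence the functions
\[
u\mapsto\frac{g(uy_j)}{g(y_j)}\qquad\text{and}\qquad u\mapsto\frac{(g-f)(uy_j)}{g(y_j)}
\]
converge pointwise on $(0,\infty)$ to nondecreasing functions $\bar g$ and $\bar e$. We have $\bar g(1)=1$ and $\bar e(1)=1-c'$, and $\bar g$ is continuous by (\ref{eq:holder}).

Fix $v>0$ and take $n:=\lfloor v/y_j\rfloor$ in (\ref{eq:two}). The polynomial bound permits dominated convergence, which gives
\[
\int_0^\infty\bar e(u)e^{-vu}\,du=(1-c)\int_0^\infty\bar g(u)e^{-vu}\,du.
\]
Since $v$ is arbitrary, $\bar e=(1-c)\bar g$ almost everywhere. The equality holds everywhere, because $\bar e$ is monotone and $\bar g$ is continuous. At $u=1$ it reads $c'=c$.
\end{proof}

\begin{lemma}[Regular variation]\label{lem:ode}
Suppose that $f(y)/g(y)\to c\in[0,1]$ as $y\to0$. Let $\sigma:=c/(1-c)$ if $c\le1/2$, and $\sigma:=1$ otherwise. Then $X$ has tail index $c(1+\sigma)$.
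\end{lemma}

\begin{proof}
Let $J(s):=\int_0^s\Psi$ and $L(s):=\lambda_2(\Psi(s))=s\Psi(s)-J(s)$. Put
\[
p:=\frac{s\Psi'}{\Psi},\qquad z:=\frac LJ=\frac{s\Psi}{J}-1.
\]
By concavity, both lie in $(0,1)$. We regard them as functions of $t:=\log s$, and we write $c(t)$ for $f/g$ evaluated at $\Psi(s)$. Thus $c(t)\to c$ as $t\to-\infty$.

Since $g'=m\lambda_2'$, we have $d\log G/dt=c(t)\,d\log L/dt$. Moreover, $d\log L/dt=p(1+z)/z$ and $G=(1-p)\Psi$. These relations and the definition of $z$ give the system
\begin{equation}\label{eq:system}
\frac{d}{dt}\log\frac{p}{1-p}=1-c(t)\,\frac{1+z}{z},\qquad\frac{d}{dt}\log(1+z)=p-z.
\end{equation}
We claim that $z\to\sigma$ as $t\to-\infty$.

Suppose that $\sigma<b<b'<\limsup z$. Then $\sigma<1$, so $c=\sigma/(1+\sigma)<b/(1+b)$. Hence there are $t_0$ and $\eta>0$ such that the first derivative in (\ref{eq:system}) is at least $\eta$ whenever $t\le t_0$ and $z\ge b$.

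There are arbitrarily negative times $t_1$ at which both $p>b$ and $z>b$. To find one, start from a time at which $z>b'$ and move backward. As long as $p\le b$, the second equation makes $\log(1+z)$ grow in that direction at rate at least $b'-b$. This cannot continue indefinitely, because $z<1$.

From such a $t_1<t_0$, both inequalities persist up to $t_0$. Indeed, while they hold, $p$ increases and so stays at least $p(t_1)>b$. Also, $z$ increases whenever $z<p$, so it cannot descend to $b$. Consequently,
\[
\log\frac{p(t_0)}{1-p(t_0)}\ge\log\frac{b}{1-b}+\eta(t_0-t_1),
\]
which is impossible as $t_1\to-\infty$.

Suppose next that $\liminf z<b'<b<\sigma$. Then $c\ge\sigma/(1+\sigma)>b/(1+b)$. For suitable $t_0$ and $\eta>0$, the first derivative is now at most $-\eta$ whenever $t\le t_0$ and $z\le b$. Move backward from a time at which $z<b'$. As long as $p\ge b$, $\log(1+z)$ falls at rate at least $b-b'$, and $z>0$. So there are arbitrarily negative $t_1$ with $p<b$ and $z<b$. These inequalities persist up to $t_0$, since $p$ decreases and $z$ decreases whenever $z>p$. Letting $t_1\to-\infty$ gives $p(t_0)=0$, a contradiction. The claim follows.

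Thus $sJ'/J\to1+\sigma$. Therefore $J$ and $\Psi$ are regularly varying at zero, with indices $1+\sigma$ and $\sigma$.

If $\sigma>0$, then $L\sim\sigma J$. Integrating $d\log G=c(t)\,d\log L$ between $s$ and $us$, where $L$ is monotone, shows that $G$ is regularly varying with index $c(1+\sigma)$.

If $\sigma=0$, then $s\Psi'(s)\le2(\Psi(s)-\Psi(s/2))=o(\Psi(s))$, so $G\sim\Psi$ is slowly varying.
\end{proof}

\begin{theorem}[Classification]\label{thm:types}
Assume \A1, \A3, and \A4.
\begin{enumerate}
\item[(i)] The ratio $\pi^{(n)}_2/\pi^{(n)}_1$ converges if and only if $X$ has a tail index $\rho\in[0,2]$. In that case the model has limit weights
\begin{equation}\label{eq:family}
a_k=\prod_{j=1}^{k-1}\frac{j\rho}{j\rho+1}\quad\text{if }\rho\le1,\qquad a_k=\prod_{j=1}^{k-1}\frac{j-1+\rho}{j+1}\quad\text{if }\rho\ge1.
\end{equation}
\item[(ii)] The following are equivalent: (a) the model has limit weights $1/k$; (b) $\pi^{(n)}_2/\pi^{(n)}_1\to1/2$; (c) $X$ has tail index $1$; (d) $N_n$ is slowly varying and tends to infinity.
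\end{enumerate}
\end{theorem}

\begin{proof}
(i) Necessity follows from Lemmas~\ref{lem:tauber} and~\ref{lem:ode}. Conversely, let $G$ be regularly varying with index $\rho$. Since $\Psi(s)/s=\int_s^\infty G(u)u^{-2}du$, Karamata's theorem shows that $\Psi$ is regularly varying with index $\sigma:=\min(\rho,1)$.

If $\rho=0$, the same theorem gives $\Psi\sim G$, i.e., $g(y)\sim y$. Then $\pi^{(n)}_1\to1$ by (\ref{eq:two}), which proves (\ref{eq:family}) in this case.

If $\rho>0$, put $\kappa:=\rho/\sigma=\max(\rho,1)$. The functions $\Psi'(s)$ and $G'(s)/s$ are monotone, so the monotone density theorem gives $s\Psi'/\Psi\to\sigma$ and $sG'/G\to\rho$. Hence $\lambda$ and $g$ are regularly varying with indices $1/\sigma$ and $\kappa$, and $m\lambda=g'\sim\kappa g/y$. Repeated integration yields $\lambda_k\sim y^{k-1}\lambda/(1+1/\sigma)_{k-1}$. Therefore
\[
m(y)\lambda_k(y)\sim\frac{\kappa\,y^{k-2}g(y)}{(1+1/\sigma)_{k-1}}.
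\]
By (\ref{eq:laplace}) and the Abelian half of Karamata's Tauberian theorem,
\begin{equation}\label{eq:asympt}
\pi^{(n)}_k\sim\Gamma(\kappa+1)\,n\,g(1/n)\,\frac{(\kappa)_{k-1}}{(1+1/\sigma)_{k-1}},
\end{equation}
which gives (\ref{eq:family}).

(ii) In (\ref{eq:family}), $a_2$ is strictly increasing in $\rho$, and $\rho=1$ gives $a_k=1/k$. So (a), (b), and (c) are equivalent.

Under (c), (\ref{eq:asympt}) gives $1/N_n\sim ng(1/n)$, which is slowly varying. It tends to zero because $G/\Psi=1-s\Psi'/\Psi\to0$. Thus (d) holds.

Under (d), apply Karamata's Tauberian theorem to $(nN_n)^{-1}=\int_0^1(1-y)^{n-1}dg(y)$. It gives $g(y)\sim y/N_{\lfloor1/y\rfloor}$. Hence $g$ is regularly varying with index $1$, and $G/\Psi\to0$. The latter means that $s\Psi'/\Psi\to1$, so $\Psi$ is also regularly varying with index $1$. The same is then true of $G=g\circ\Psi$, which is (c).
\end{proof}

\begin{remark}
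By (\ref{eq:asympt}), $N_n\to1/(1-\rho)$ if $0<\rho<1$, whereas $N_n=n^{\rho-1+o(1)}$ if $\rho>1$. The harmonic weights thus separate the lists dominated by a bounded number of candidates from those on which the vote is diluted at a polynomial rate. In particular, every $\beta\in[0,1]$ occurs in Theorem~\ref{thm:main} under \A3. Gamma and lognormal strengths have $\rho=2$ and equal limit weights.
\end{remark}

The limits above concern a fixed position. For one explicit distribution, the harmonic weights hold down to the last position.

\begin{proposition}[Harmonic weights on the whole list]\label{prop:law}
There is a distribution on $(0,\infty)$ with $\lambda(y)=\int_0^ydx/\log(1/x)$. Under \A1, \A3, and \A4, its profile satisfies
\[
\lim_{n\to\infty}\max_{k\in[n]}\left|kH_n\pi^{(n)}_k-1\right|=0\qquad\text{and}\qquad d\left(\boldsymbol\pi^{(n)},\mathbf w^{(n)}\right)\le\frac{\zeta(2)}{H_n^2}\quad\text{for every }n.
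\]
\end{proposition}

\begin{proof}
The given $\lambda$ maps $(0,1)$ onto $(0,\infty)$. The function $\varphi:=1-\lambda^{-1}$ solves $-\varphi'=h(\varphi)$, where $h(v):=-\log(1-v)$. Hence $(-1)^j\varphi^{(j)}=h_j(\varphi)$, where $h_1:=h$ and $h_{j+1}:=hh_j'$. All the $h_j$ have nonnegative Taylor coefficients, so $\varphi$ is completely monotone. Since $\varphi(0+)=1$ and $\varphi(\infty)=0$, Bernstein's theorem shows that $\varphi$ is the Laplace transform of a distribution on $(0,\infty)$.

For this distribution $\Psi'=-\log\Psi$, so $m(y)=1/y$. Substituting $x=yu$ in the definition of $\lambda_k$ turns (\ref{eq:laplace}) into
\[
k\pi^{(n)}_k=\E\left(\frac1{-\log Y-\log U}\right),
\]
where $Y$ and $U$ are independent beta variables with parameters $(k,n-k+1)$ and $(1,k)$. Here $-\log Y$ is distributed as the $k$-th largest of $n$ unit exponential variables, and $-\log U$ as the largest of $k$. By R\'enyi's representation, with independent unit exponential variables $E_0,\dots,E_n$,
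\[
k\pi^{(n)}_k=\E\left(\frac{1}{Z_n+E_0/k}\right),\qquad Z_n:=\sum_{j=1}^n\frac{E_j}{j}.
\]

Jensen's inequality gives $\pi^{(n)}_k\ge1/(kH_n+1)$. Hence $w^{(n)}_k-\pi^{(n)}_k\le(kH_n)^{-2}$, and summing the positive parts bounds the distance.

In the other direction,
\[
kH_n\pi^{(n)}_k\le H_n\E(1/Z_n)=\int_0^\infty\prod_{j=1}^n\left(1+\frac{v}{jH_n}\right)^{-1}dv.
\]
The integrand tends to $e^{-v}$, and for large $n$ it is at most $(1+v^2/4)^{-1}$. So the integral tends to one. Together with the lower bound, this proves the uniform convergence.
\end{proof}

\section{\label{secFinite}Lists of Finite Length}

We now drop \A1 and allow the concentration to depend on the length of the list, as \citet{SB26} do. We assume \A3 and:
\begin{enumerate}[leftmargin=*,label=(\textbf{A\arabic*}),start=5]
\item (Dirichlet mixture) on a list of length $n$, a parameter $t\in[0,\infty]$ is drawn from a prior $\mu_n$, and the shares are symmetric Dirichlet with parameter $1/t$.
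\end{enumerate}
Here $t=0$ means equal shares, and $t=\infty$ means that the leader takes the whole vote. An integer $t$ describes the large-electorate limit of a P\'olya urn that starts with one ball per candidate and adds $t$ balls after each vote \citep{Berg85}. The values $t=0$ and $t=1$ correspond to the impartial and the impartial anonymous cultures.

For $0<t<\infty$, the Patil--Taillie formula states that $W_k=Y_k\prod_{i<k}(1-Y_i)$. Here $Y_n=1$, and $Y_1,\dots,Y_{n-1}$ are independent, with $Y_i$ beta distributed with parameters $1+1/t$ and $(n-i)/t$ \citep[Proposition~3]{PT15}. The profile given $t$ is therefore
\begin{equation}\label{eq:dirichlet}
\pi^{(n)}_k(t)=\frac{t+1}{t+n}\prod_{i=1}^{k-1}\frac{n-i}{n-i+t},
\end{equation}
and this extends by continuity to $t=0$ and $t=\infty$. The effective number of candidates given $t$ is $N:=(t+n)/(t+1)\in[1,n]$, so that $1/N_n=\E(1/N)$.

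\begin{definition}[Realizable weights]
A nonnegative sequence $(a_k)$ with $a_1=1$ is \emph{realizable} if for every $n$ there is a prior $\mu_n$ such that $\pi^{(n)}_k=a_k/(a_1+\dots+a_n)$ for all $k\in[n]$.
\end{definition}

\begin{theorem}[Exact weights]\label{thm:exact}
Assume \A3 and \A5.
\begin{enumerate}
\item[(i)] A sequence is realizable if and only if $a_k=\int r^{k-1}\nu(dr)$ for a probability measure $\nu$ on $[0,1]$, i.e., if and only if it is completely monotone with $a_1=1$.
\item[(ii)] Priors $(\mu_n)$ give limit weights $1/k$ if and only if the measures $N_n\Pr(N\in\cdot\,)$ converge vaguely on $[1,\infty)$ to the scale-invariant measure $dx/x$.
\item[(iii)] Under the prior
\begin{equation}\label{eq:prior}
\mu_n(\{j\}):=\frac1{H_n}\left(\frac1{j+1}-\frac1{j+n+1}\right),\qquad j=0,1,2,\dots,
\end{equation}
we have $\pi^{(n)}_k=(kH_n)^{-1}$ for every $n$ and every $k\in[n]$.
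\end{enumerate}
\end{theorem}

\begin{proof}
Put $r:=1-1/N=(n-1)/(n+t)$. The $i$-th factor of the product in (\ref{eq:dirichlet}) lies in $[0,1]$ and differs from $r$ by at most $(i+1)/n$. Let $\nu_n$ be the distribution of $r$ reweighted by $N_n/N$, which is a probability measure. Averaging (\ref{eq:dirichlet}) gives, for $k\le n$,
\begin{equation}\label{eq:moments}
\left|\frac{\pi^{(n)}_k}{\pi^{(n)}_1}-\int r^{k-1}\nu_n(dr)\right|\le\frac{k^2}{n}.
\end{equation}
Passing to a weakly convergent subsequence of $(\nu_n)$ proves necessity in (i).

By (\ref{eq:moments}) and the method of moments, the limit weights are $1/k$ if and only if $\nu_n$ tends weakly to the uniform distribution. Since all these measures have mass one, this is equivalent to vague convergence on $[0,1)$. Undoing the reweighting turns $dr$ into $dr/(1-r)$, which is $dx/x$ for $x=1/(1-r)$. This proves (ii).

For sufficiency in (i), fix $r\in(0,1)$ and consider the prior
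\[
\mu_{n,r}(\{j\}):=\binom{n+j}{j+1}\frac{r^n(1-r)^{j+1}}{1-r^n},\qquad j=0,1,2,\dots
\]
Under it, $t+1$ is negative binomial conditioned to be positive. For integer $t=j$, formula (\ref{eq:dirichlet}) reads $\pi^{(n)}_k(j)=\binom{n-k+j}{j}\big/\binom{n+j}{j+1}$. Hence the profile under $\mu_{n,r}$ is
\[
\frac{r^n(1-r)}{1-r^n}\sum_{j\ge0}\binom{n-k+j}{j}(1-r)^j=\frac{r^{k-1}}{1+r+\dots+r^{n-1}}.
\]
The right-hand side remains the profile for $r=0$ and $r=1$ if we take $t=\infty$ and $t=0$, respectively. Now mix the priors $\mu_{n,r}$ with respect to the probability measure
\[
\frac{1+r+\dots+r^{n-1}}{a_1+\dots+a_n}\,\nu(dr).
\]
The resulting profile is $a_k/(a_1+\dots+a_n)$, which proves (i). The description by complete monotonicity is Hausdorff's moment theorem.

Finally, if $\nu$ is uniform, then $a_k=1/k$, and the mixed prior gives $j$ the mass
\[
\frac1{H_n}\binom{n+j}{j+1}\int_0^1r^n(1-r)^j\,dr=\frac{n}{H_n(j+1)(j+n+1)}.
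\]
This is (\ref{eq:prior}), so (iii) holds.
\end{proof}

\begin{remark}
Under \A3 and \A5, two requirements therefore determine the weights, and they are compatible. If the ratios between positions do not depend on $n$, and the prior is asymptotically scale-invariant in the sense of (ii), then the profile is harmonic on every list. The lower end of the prior is not a tuning parameter, since an effective number cannot be smaller than one.

Note also that $t=1$ in (\ref{eq:dirichlet}) gives $2(n+1-k)/(n(n+1))$. The affine and the reciprocal weights of the empirical literature thus come from the same model, with the concentration fixed in one case and unknown in the other.
\end{remark}

\section{\label{secDisc}Discussion}

Suppose that the shares are proportional to exchangeable strengths and that the relative weights settle down on long lists. The choice of weights is then tied to a single question, viz., how quickly the leader's share falls as candidates are added. A polynomial rate fixes the exponent of the weights. In the absence of such a rate, the harmonic weights are the flattest possible ones under size-biased order, while perfect sorting forces steeper ones. Imperfect sorting, which appears as a limitation in the argument of \citet{SB26}, is what allows the harmonic weights to be attained in this class.

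The results also bear on the finding of \citet{FC07} that a candidate's vote relative to the list average has a distribution that does not depend on the list. A tail of order $1/(x\log^2x)$ has index one and a finite mean. For independent strengths with such a tail, $nV_1\to X_1/\E(X)$ almost surely, and yet the limit weights under \A3 are harmonic. The distribution can even be lognormal below any given threshold, although the harmonic ratios may then appear only on very long lists.

Several limitations remain. First, Theorems~\ref{thm:main}--\ref{thm:types} concern fixed positions on long lists, and Theorem~\ref{thm:main} assumes that the limit weights exist. Second, we treat two ways of ordering the list, and Theorems~\ref{thm:char}--\ref{thm:exact} are proved for the size-biased one only. Neither order models a causal effect of ballot position on the vote, and we make no claim about which fits actual lists. Third, the prior (\ref{eq:prior}) depends on $n$ and gives positive probability to equal shares, whereas the single distribution of Proposition~\ref{prop:law} is harmonic only asymptotically. We do not know whether one model satisfying \A1 and \A3 can have an exactly harmonic profile for every $n$.

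\end{document}
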